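# Global Synchronization Engineering: Non-resonant Cluster Patterns as Unique Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $N\ge3$ identical, globally coupled phase oscillators is governed by one interaction function. It is proved that this function can be chosen so that a prescribed cluster pattern attracts almost every initial condition, up to rotation and relabeling. The number of clusters (at least two) and their sizes are arbitrary. Their phases need only avoid finitely many explicit integer relations, and some such restriction is necessary for a linearly stable design. The function is a trigonometric polynomial, and the conclusion survives small perturbations of it. Within the phase model, polynomial delayed feedback produces such a function whenever the waveform has a unique maximum and the phase response has no vanishing harmonic.

**A state designed to be stable is observed only if the population starts in its basin. For identical oscillators receiving a common signal, any cluster partition can be made locally stable, but the known designs leave room for competing attractors. Here all competitors are removed, for any cluster sizes and all non-resonant cluster phases. The interaction makes the oscillators advance one at a time along a fine lattice of phases. Each arriving oscillator designates the next one to move, and the process stops only at the prescribed pattern.**

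## I. INTRODUCTION

Kori, Rusin, Kiss and Hudson [1], following the experiments of Ref. [2], divide the engineering of collective rhythms into two steps. The first is to find an interaction function for which the desired behavior is the only attractor. The second is to produce that function by feedback. They approach the first step by comparing the linear stability of balanced cluster states, and they examine the basins numerically and experimentally.

The local part of the first step is well understood. Okuda [3] computed the spectra of balanced cluster states, and Sepulchre, Paley and Leonard [4] stabilized symmetric patterns with several harmonics. The closest earlier result is due to Orosz, Moehlis and Ashwin [5], who made any partition into clusters linearly stable. Ismail and Ashwin [6] extended this work and pointed out that such results are local and do not determine which other states coexist. A recent design for ring networks destabilizes every competing twisted state, yet other attractors remain in simulations [7]. Related inverse problems concern ground states of pair potentials [8] and pattern formation by anonymous robots that may perform arbitrary computations [9]. To our knowledge, no almost global design for general cluster patterns with a single interaction function was available.

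This paper gives one for every non-resonant pattern. The difficulty is that a function of one variable must control a flow in $N-1$ dimensions. No oscillator can be addressed individually, and a force introduced for one configuration also acts in every other configuration containing the same phase difference.

Several ideas are borrowed. The underlying motion is related to slow switching between cluster states [10], and the scheduling resembles self-stabilizing token passing [11]. Many-body instructions are expressed through nonlinear functions of sums, as in Kolmogorov's superposition theorem [12], and are compressed by Maurey's sampling argument (see Ref. [13]).

Section II states the results. The interaction function is constructed in Sec. III, its dynamics is analyzed in Sec. IV, and the theorems are proved in Sec. V. Section VI treats feedback. The appendices contain two combinatorial proofs and an obstruction for resonant patterns.

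## II. GENERAL METHODOLOGY

We consider the phase model

$$\dot\phi_i=\omega+\frac KN\sum_{j=1}^N H(\phi_j-\phi_i),\qquad K>0. \tag{1}$$

A *pattern* consists of $n$ clusters of sizes $m_1,\dots,m_n\ge1$, with $\sum m_a=N$, at phases $\theta_1,\dots,\theta_n$. It is *non-resonant* if

$$\sum_a k_a\theta_a\notin2\pi\mathbb Z\quad\text{for all }k\in\mathbb Z^n\text{ with }\sum_ak_a=0,\quad 0<\sum_a|k_a|\le2N+4. \tag{2}$$

We say that $H$ *selects* a pattern if two conditions hold:

- the pattern is a phase-locked state of Eq. (1), linearly stable modulo common rotation;
- Lebesgue almost every solution converges, modulo common rotation, to one of its relabelings.

**Theorem 1.** *Let $N\ge3$ and $n\ge2$. Every non-resonant pattern is selected by a trigonometric polynomial $H$. Every function sufficiently close to $H$ in $C^1$ selects a nearby pattern with the same cluster sizes.*

The case $n=1$ is classical, with $H=\sin\phi$. Condition (2) cannot simply be dropped: two antipodal clusters whose sizes differ by at least two are selected by no $H$ (Appendix C).

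The proof uses a lattice model. A *state* is a multiset of $N$ points of $\mathbb Z_M$, taken up to translation, with one point marked. With the marked point at $0$, the multiset of the other $N-1$ points is denoted by $\mathbf d$. A *move* advances an unmarked point by one site and transfers the mark to it. A *rule* chooses, for each state, the site of $\mathbf d$ from which the next move is made. The construction also gives the following result.

**Theorem 2.** *Let $N\ge3$ and $M\ge2$, and let any rule and any positive tolerance be given. There is a trigonometric polynomial $H$ for which almost every solution of Eq. (1) has the following property. At some times $t_1<t_2<\dots\to\infty$ its phases lie on the lattice $2\pi\mathbb Z/M$, up to a common rotation and the given tolerance, and the successive configurations are those of an orbit of the rule.*

## III. DESIGN OF THE INTERACTION FUNCTION

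Fix a non-resonant pattern. By Dirichlet's approximation theorem there are arbitrarily large $M$ with

$$M\theta_a/2\pi=p_a+\xi_a,\qquad p_a\in\mathbb Z,\quad|\xi_a|\le M^{-1/n}. \tag{3}$$

For large $M$, none of the relations in (2) holds among the $p_a$ in $\mathbb Z_M$.

Let $\mu_*$ be the multiset with $m_a$ points at $p_a$. Its translates are called *targets*. Put $D=\{p_b-p_a:a\ne b\}$. These differences are distinct and nonzero. Two points whose difference lies in $D$ are *partners*.

With $x_i=M\phi_i/2\pi$, a rotating frame and a rescaled time, Eq. (1) becomes

$$\dot x_i=\sum_jH(x_j-x_i), \tag{4}$$

where $H$ now has period $M$. Constants $C$, and those in $O(\cdot)$, are independent of $M$. The number $M$ is taken large after all constants have been fixed.

### A. Lattice ingredients

If the cluster sizes are $(N-1,1)$, the move in which the solitary point completes a target is called *forbidden*. The configuration $\mu^\circ$ from which it is made contains no partners when $M$ is large. For other sizes no move is forbidden.

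**Lemma 1.** *Let $\varepsilon=(\log M)^{-C_0}$, with $C_0$ a large constant. There is a rule that leads from every state to a target without a forbidden move. There are also $L\le1/\varepsilon$ pairs of real functions on $\mathbb Z_M$, with $|u_\alpha|\le C\varepsilon^2$ and $|v_\alpha|\le C\varepsilon^{-2N}$, such that*

$$W(d;\mathbf d)=\sum_{\alpha=1}^L\frac{v_\alpha(d)}{1+\sum_{d'\in\mathbf d}u_\alpha(d')} \tag{5}$$

*has the following properties. Away from targets, its value at the chosen site exceeds its value at every other site of $\mathbf d$ by at least $1/3$. At a target, it has the same value at all sites of $\mathbf d$.*

**Lemma 2.** *There is $c:\mathbb Z_M\to\mathbb Z$ with $|c|\le C$ and $c(0)=0$ such that the drifts $r_\mu(x)=\sum_{z\in\mu}c(z-x)$ have the following properties.*

*(i) All points of $\mu_*$ have the same drift.*

*(ii) If $\mu$ has at most $N$ points and contains two partners with equal drifts, then $\mu$ is a translate of $t\mu_*$ for some $0<t\le1$.*

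These lemmas are proved in Appendices A and B. If there is a forbidden move, we choose the sign of $c$ so that, in $\mu^\circ$, the drift of the large cluster is at least that of the solitary point.

### B. The function

Set

$$w=\frac1{100N^3},\quad\gamma=\frac1{8N^2},\quad\Lambda=2N^3,\quad R=20N^3,\quad B=8N^2\Lambda R,$$

$$b=\varepsilon^{4N},\qquad\eta=\varepsilon^{10N},\qquad\delta=\varepsilon^{10N+2}.$$

A constant $0<\lambda\le1/(100N)$ will be fixed in Eq. (13). Put $A=N-1-\lambda$ and $\sigma=(A-1)w$. The design is $H_*=G+I+\Psi$, with three terms defined as follows.

**The carrier.** The function $G$ has period $1$. On $[0,1]$ it is obtained from $\min\{As,\ Aw-\sigma s,\ 1-s\}$ by smoothly rounding the two interior corners, keeping concavity and changing values by less than $\sigma w/2$. It equals $G_0(s)=\max(As,-s)$ for $|s|\le w/2$, and it has slope $-\sigma$ on $[2w,1-2w]$.

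Before rounding, $G(s)\le AG(-s)$, with strict inequality when $-s$ is a corner. A sufficiently small rounding preserves this inequality. Hence the velocity of one oscillator relative to the $N-1$ others, when these coincide modulo $1$, satisfies

$$F(s):=(N-1)G(-s)-G(s)\ge\lambda G(-s),\qquad F(s)=\lambda s\ \text{ on }[0,w/2]. \tag{6}$$

**The core.** Choose smooth functions $P$ and $S$ on $\mathbb R$ as follows.

- $P(s)=-N^2s$ for $|s|\le1$. Its slope is $A$ for $s\ge2$ and $-1$ for $s\le-2$, and $P'$ is monotone on each of the two remaining intervals. Thus $|P-G_0|\le4N^2$.
- $S(s)=\Lambda s$ for $|s|\le R$, $S=0$ for $s\ge R+1$, and $S=-2\Lambda R$ for $s\le-R-1$. It is nondecreasing for $s\le0$, and $0\le S\le2\Lambda R$ for $s\ge0$.

Let $m(p_b-p_a)=m_a$ for $a\ne b$, and $m=0$ off $D$. Let $\chi$ be a smooth cutoff, with values in $[0,1]$, equal to $1$ on $|s|\le w/2$ and supported in $|s|<w$. For $d\in\mathbb Z_M$ and $|s|\le1/2$, put

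$$I(d+s)=\delta\chi(s)\big[(P-G_0)(s/\delta)+m(d)S(s/\delta)+Bc(d)\big].$$

Then $G+I$ is smooth.

**The writing term.** Put $\kappa=(N-1)A-1$. Choose a smooth $\chi_1$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Choose a smooth $\psi\ge0$ supported in $[1/3,2/3]$ with integral $1$. For $s=\varepsilon+(\alpha-1+\tau)b$, with $1\le\alpha\le L$ and $0\le\tau\le1$, put

$$\Psi(d+s)=\kappa s\,u_\alpha(d)\chi_1(\tau),\qquad\Psi(-d-s)=\kappa s\,\frac\eta b\,v_\alpha(d)\psi(\tau), \tag{7}$$

and let $\Psi=0$ elsewhere. We say that $\Psi$ *acts* when some pair is at a distance in $[\varepsilon,\varepsilon+Lb]$ modulo $1$. The size of $\Psi$ is $O(\varepsilon^3)$, and its total variation on a unit interval is $O(\varepsilon^2)$.

From now on $H$ is any function with

$$\|H-H_*\|_{C^1}\le\varepsilon\delta. \tag{8}$$

The total force of $H-G$ on an oscillator is at most $\zeta$. We may always take $\zeta=C\varepsilon^3$. When $\Psi$ does not act we may take $\zeta=C_1\delta$, where $C_1$ is independent of $\lambda$.

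## IV. COLLECTIVE DYNAMICS

### A. Circulation of single oscillators

List the points $x_j+l$, $l\in\mathbb Z$, in increasing order as $z_k(t)$, so that $z_{k+N}=z_k+1$. These functions are Lipschitz. At almost every time each moves with the velocity of an oscillator located there, and all differential inequalities for ordered positions are meant in this sense. Put

$$g_k=z_{k+1}-z_k,\qquad\rho_k=1-g_k-g_{k+1}.$$

Thus $\rho_k$ is the width of the $N-1$ points $z_{k+2},\dots,z_{k+N}$.

The contribution of $G$ to $\dot g_k$ is $\sum_{l=k+1}^{k+N}[G(z_l-z_{k+1})-G(z_l-z_k)]$. The first term is $-G(g_k)$. By concavity each other term is at most $G(-g_k)$, and it equals this value up to $O(\rho_k)$. Therefore

$$\dot g_k\le F(g_k)+2\zeta,\qquad\dot g_k=F(g_k)+O(\rho_k+\zeta). \tag{9}$$

If $\rho_k\ge2w$, the second term of the sum is at most $\sigma g_k$. For $0\le g\le\gamma$ and $\bar g=\min(g,w)$ we have

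$$G(-g)\le\bar g+\sigma g,\qquad G(g)\ge A\bar g-2\sigma g,\qquad(N+1)\sigma g\le\bar g/4. \tag{10}$$

It follows that

$$\dot g_k\le-\tfrac12\min(g_k,w)+2\zeta\qquad\text{if }g_k\le\gamma\text{ and }\rho_k\ge2w. \tag{11}$$

A *round* with index $k$ is a maximal time interval on which $\rho_k\le2w<\rho_{k-1}$. The point $z_{k+1}$ is its *runner*, the other points form its *pack*, and $g_k$ is its *lead*. We write $\rho=\rho_k$ for the width of the pack. Every gap of the pack satisfies the hypotheses of (11), so

$$\dot\rho\le-\rho/4+2N\zeta. \tag{12}$$

A round can therefore end only with $\rho_{k-1}=2w$. At that moment $g_k\ge1-4w$, so $\rho_{k-2}>2w$ and a round with index $k-1$ begins. Its initial lead is at most the final width of the previous pack.

A *group* is a set of oscillators that lie, modulo $1$, in an arc of length at most $w/2$ and at distance more than $\gamma$ from all the others.

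**Lemma 3.** *Every solution has one of the following behaviors.*

*(a) It eventually consists of two or more fixed groups, each of width $O(\varepsilon^3)$.*

*(b) It eventually consists of one group of width $O(\varepsilon^3)$.*

*(c) It makes infinitely many rounds. In every sufficiently late round the lead starts at $O(\varepsilon^3)$. Once the lead reaches $\varepsilon^2$, it increases and $\rho=O(\varepsilon^3)$. Once it reaches $w/8$, we have $\rho\le9NC_1\delta$.*

*Proof.* Suppose that all $\rho_k$ always exceed $2w$. By (11), a gap that is ever at most $\gamma$ stays so and becomes $O(\varepsilon^3)$. At least two gaps remain larger than $\gamma$, since otherwise some $\rho_k$ would be small. This is (a).

Otherwise a round starts at some time, because $\sum_k\rho_k=N-2$ prevents all $\rho_k$ from being small. Suppose some round lasts forever. Then eventually $\rho=O(\varepsilon^3)$. By (6) and (9), a lead above $C\varepsilon^3$ would grow to $1-2w$ and end the round. This gives (b).

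Suppose finally that there are infinitely many rounds. In each round after the first, the lead travels at least $1-6w$ at speed at most $N^2w$. This takes time at least $50N$, so by (12) the final width $p$ of the pack is at most $w/100$.

In the next round, (9) shows that the lead needs time at least $\lambda^{-1}\log[w/(2p+C\varepsilon^3)]$ to reach $w/2$. Since $1/(4\lambda)\ge2$, the next final width is at most

$$8(p+C\varepsilon^3)^2/w+C\varepsilon^3\le p/10+C\varepsilon^3.$$

Hence the initial leads are eventually $O(\varepsilon^3)$.

The lead then needs time at least $\lambda^{-1}\log(1/C\varepsilon)$ to reach $\varepsilon^2$. By that time $\rho=O(\varepsilon^3)$, and from then on (6) and (9) make the lead increase. After the lead passes $2\varepsilon$, the term $\Psi$ does not act for the rest of the round. The climb to $w/8$ again takes time at least $\lambda^{-1}\log(1/C\varepsilon)$. By (12), it leaves

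$$\rho\le(C\varepsilon)^{1/(4\lambda)}+8NC_1\delta\le9NC_1\delta.\qquad\square$$

In case (c), a *stay* begins when a returning runner comes within $w/4$ of the front of its pack. It ends when the next lead reaches $w/8$. A late stay lasts at least $C^{-1}\log(1/\varepsilon)$, while the time between stays is bounded.

During a late stay all oscillators form one group. They therefore define a state of the lattice model, in which the returning runner is marked. Consecutive stays differ by one move, made by the next runner.

Let $Q$ be the width of the old pack. By (10), $F(1-s)\ge\min(s,w)$ for $0\le s\le\gamma$. So the time from the end of a round to the start of the stay is bounded independently of $\lambda$. By Gronwall's inequality, a late stay begins with $Q\le C_2\delta$, where $C_2$ is independent of $\lambda$. We now fix $\lambda$ so that

$$1/\lambda\ge4\max\{25N,\ C_2,\ 10N\Lambda R,\ 4C_1+R+3\}. \tag{13}$$

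### B. Motion inside a group

Within a group $\mathcal G$, write $x_j-x_i=d_{ij}+\delta(y_j-y_i)$, where $d_{ij}\in\mathbb Z_M$ is the difference of the lattice sites. Let $r_i=\sum_{j\in\mathcal G}c(d_{ij})$. When $\Psi$ does not act we have, up to a term common to the group,

$$\dot y_i=\sum_{j\in\mathcal G}\big[P(y_j-y_i)+m(d_{ij})S(y_j-y_i)\big]+Br_i+\sigma(N-|\mathcal G|)y_i+O(\varepsilon). \tag{14}$$

In this subsection distances are measured in the variables $y$.

Consider the field $y\mapsto\sum_{j\in\mathcal G}G_0(y_j-y)+\sigma(N-|\mathcal G|)y$. It has slope $\lambda$ in the front gap of a group of $N$ oscillators. In every other gap, and in all gaps of a smaller group, its slope is at most $N-2-A+N\sigma\le-1/2$. In particular, the width of the rear $N-1$ members of a group of $N$ obeys

$$\frac d{dt}\frac\rho\delta\le-\frac12\,\frac\rho\delta+2C_1. \tag{15}$$

Suppose the group is a target, so that all drifts agree. Order it as $y_1\ge\dots\ge y_N$, and put $g=y_1-y_2$ and $Q_k=y_1-y_k$. Let $T_k\ge0$ be the backward force that $S$ exerts on the $k$th oscillator. The forward forces of $S$ vanish on the first oscillator, so they can only decrease $Q_k$. Thus

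$$\dot Q_k\le\lambda g-\tfrac12(Q_k-g)+8N^3+1-T_1+T_k,\qquad T_1\ge\Lambda\min(g,R). \tag{16}$$

**Lemma 4.** *Consider a time interval on which a group persists and $\Psi$ does not act.*

*(i) For partners with different drifts, the difference crosses $[-R-2,R+2]$ at most once, with speed at least $1$.*

*(ii) Suppose all partners remain more than $R+2$ apart. Every other difference $y_i-y_j$ crosses each of $[1,2]$ and $[-2,-1]$ at most once, with speed bounded below. If there are no partners and $r_i\ge r_j$, it increases on $[1,2]$.*

*(iii) Let $X$ be a subset of the group with equal drifts. Suppose it occupies at least two sites, and any two of its members are partners or share a site. If the interval is unbounded, the diameter of $X$ is eventually $O(\varepsilon)$ in each of these cases:*

- *$X$ is the whole group and $|X|<N$;*
- *$X$ consists of the rear $N-1$ members of a group of $N$ whose front gap stays above $R+1$;*
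- *$X$ is a target whose diameter is at some time at most $1/\lambda$.*

*Proof.* (i) The drift terms differ by at least $B$. The other terms differ by at most $N^3(R+2)+4N^2\Lambda R+1\le B-1$.

(ii) The drift terms and the terms containing $S$ are now constant multiples of $2\Lambda R$. If their totals differ for $i$ and $j$, they dominate the remaining terms, which differ by at most $2N^3+1$. If the totals agree, then at $g=y_i-y_j\in[1,2]$ the bound $P'\le A$ gives

$$\dot g\ge P(-g)-P(g)-(N-2)Ag-O(\varepsilon)\ge2N^2-(2N-3)A-O(\varepsilon)>1.$$

(iii) Let $\Delta$ be the diameter. In the first two cases no outsider acts on $X$ through $S$, and the forces $S$ inside $X$ decrease $\Delta$. So $\dot\Delta\le-\Delta/2+8N^3+1$. In the third case, (16) with $T_N=0$ gives

$$\dot\Delta\le8N^3+2-\tfrac12\min(\Delta,R)\qquad\text{while }\Delta\le1/\lambda.$$

In all cases $\Delta\le R$ eventually, and then $S$ is linear on $X$.

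The two extreme members either are partners, or share a site and have a common partner. In both situations $S$ contributes at most $-\Lambda\Delta$. Hence

$$\dot\Delta\le(N^3-\Lambda)\Delta+O(\varepsilon)=-N^3\Delta+O(\varepsilon).\qquad\square$$

A target of diameter at most $1/\lambda$ is said to be *captured*. By the estimate just given, its diameter never exceeds $1/\lambda$ again. So $\Psi$ never acts again, and part (iii) applies.

### C. Transfer of the instruction

Consider a late stay, with returning runner $i$ and state $\mathbf d$. For each member $j$ of the old pack write $x_j-x_i=d_j+s_j$. While the runner is last,

$$\dot s_j=-\kappa s_j-\sum_k\Psi(d_k+s_k)+\Psi(-d_j-s_j)+O(Q+\delta). \tag{17}$$

Until $\Psi$ acts we have $\dot Q\le\lambda Q+2C_1\delta$. The runner reaches the support of $\Psi$ within time $\log(1/\varepsilon)+C$, and at that moment $Q\le C\delta\varepsilon^{-\lambda}\le\varepsilon\eta$. We call its crossing of this support the *incoming pass*.

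**Lemma 5.** *Over the incoming pass, the difference $x_j-x_k$ of two members of the old pack changes by $\eta[W(d_j;\mathbf d)-W(d_k;\mathbf d)]+O(\varepsilon\delta)$.*

*Proof.* Put $\beta_j=\Psi(-d_j-s_j)$, so that $|\beta_j|\le C\varepsilon^{4N+1}$. As long as $Q\le b/12$, Eq. (17) shows that $-\dot s_j$ is comparable to $\varepsilon$. The pass then lasts $O(b/\varepsilon^2)$, and

$$\int|\beta_j|\,dt\le CL\eta\varepsilon^{-2N}\le C\varepsilon^{8N-1}.$$

Since $\dot s_j-\dot s_k=\beta_j-\beta_k+O(Q+\delta)$, we obtain $Q\le C\varepsilon^{8N-1}$. So the assumption on $Q$ holds throughout the pass.

When $s_j$ lies in the support of the $\alpha$th copy of $\psi$, every $s_k$ lies where the $\alpha$th copy of $\chi_1$ equals $1$. There

$$-\dot s_j=\kappa s_j\Big(1+\sum_ku_\alpha(d_k)\Big)\big(1+O(\varepsilon^{4N})\big).$$

Changing variables from $t$ to $s_j$ and using (7) gives

$$\int\beta_j\,dt=\eta W(d_j;\mathbf d)+O(\varepsilon^{12N-1}).$$

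The terms $O(Q+\delta)$ integrate to $O(\varepsilon^{12N-3})$. Both errors are $O(\varepsilon\delta)$ because $N\ge3$. $\square$

After the pass, (11) keeps the gaps of the old pack other than the lead at $O(\varepsilon^3)$. While the lead is below $\varepsilon^2$ we therefore have $Q=O(\varepsilon^2)$, and (17) prevents the old runner from returning to the support of $\Psi$. Once the lead reaches $\varepsilon^2$, Lemma 3 gives $\rho=O(\varepsilon^3)$. So $\Psi$ acts only once more in the stay, in an *outgoing pass* at which the lead is close to $\varepsilon$.

In a stay the lead $g$ satisfies $\dot g\ge\lambda g-2\zeta$. It follows that

$$\text{a lead above }4C_1\delta/\lambda\text{ after the incoming pass keeps growing.} \tag{18}$$

The oscillator then in front is the next runner.

**Lemma 6.** *If a late stay is at a target that was not reached by a forbidden move, the solution is captured.*

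*Proof.* Use the variables $y$. Suppose that the returning runner is last and that $\Psi$ does not act. The $(N-1)$th oscillator is pulled back only by the runner. Because the move was not forbidden, $T_{N-1}\le2\Lambda R(N-2)$.

Apply (16) with $k=N-1$, for $10N\Lambda R\le Q_{N-1}\le1/\lambda$.

- If $g\ge R+1$ and the front oscillator belongs to cluster $a$, then $T_1=2\Lambda Rm_a(N-m_a)\ge2\Lambda R(N-1)$. So $\dot Q_{N-1}<0$.
- If $g<R+1$, the term $-(Q_{N-1}-g)/2$ dominates. Again $\dot Q_{N-1}<0$.

By (13), $Q_{N-1}\le1/(4\lambda)$ up to the incoming pass. By Lemmas 1 and 5, the pass changes it by $O(\varepsilon)$. Afterwards $Q_{N-1}\le1/(2\lambda)$ for as long as the runner is last.

If the runner ceases to be last, the whole diameter is at most $1/(2\lambda)$ at that moment. Otherwise (15) eventually gives $\rho/\delta\le4C_1+1\le1/(4\lambda)$. In both cases the diameter falls below $1/\lambda$. $\square$

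**Lemma 7.** *Suppose a solution with distinct initial phases makes infinitely many rounds. Then no late stay is at a target, and all sufficiently late moves obey the rule.*

*Proof.* Let $J$ be the set of members of the old pack at the site chosen by the rule. By Lemmas 1 and 5, after the incoming pass of a late stay away from targets, $J$ is ahead of all other oscillators by at least $\eta/4$.

*Step 1: no late stay is at a target.* In the configuration $\mu^\circ$ the rule chooses the large cluster. A member of that cluster is then ahead of the solitary oscillator by at least $\eta/4$. By Lemma 4(ii) and the sign of $c$, it remains ahead until the outgoing pass. So no late move is forbidden. A late stay at a target would then lead to capture by Lemma 6, which is incompatible with infinitely many rounds.

*Step 2: oscillators become separated.* Let $u>0$ be the least distance between two oscillators on $\mathbb R/M\mathbb Z$, and put $U=\min\{0,\log(u/\delta)\}$. Suppose $U<0$. The mutual forces of a closest pair contribute $2N^2-o(1)$ to $\dot U$. Each other oscillator contributes at least $-A-o(1)$, with two exceptions.

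- It may be a partner within $(R+2)\delta$. Its contribution is then at least $-C$. By Step 1 and Lemmas 2 and 4(i), this occurs for a bounded total time in each stay. The time between stays is also bounded.
- It may act through $\Psi$. In either pass, every point of the segment joining the pair moves monotonically relative to the runner, at speed at least $\varepsilon/C$. Since $\Psi$ has total variation $O(\varepsilon^2)$, the integrated contribution is $O(\varepsilon)$.

Thus $\dot U\ge1$ while $U<0$, apart from a bounded loss in each round. Stays last at least $C^{-1}\log(1/\varepsilon)$. So $U$ reaches $0$, and afterwards $U\ge-C$. That is, $u\ge\delta/C$ at all late times.

*Step 3: the next runner belongs to $J$.* If $|J|=1$, the lead after the incoming pass is at least $\eta/4$, and (18) applies.

Suppose $|J|\ge2$. The gap behind $J$ obeys $\dot g\ge-Cg-2C_1\delta$. It therefore exceeds $(R+2)\delta$ for a time at least $C^{-1}\log(1/\varepsilon)$. During this time the first two members of $J$ have equal drifts and equal forces from $S$. We have $P'\le A$ everywhere and $P'\le-1$ on $s\le0$. So their distance satisfies

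$$\dot g\ge(N-1-A-o(1))g\ge\lambda g/2.$$

By Step 2 it starts above $\delta/C$. It exceeds $4C_1\delta/\lambda$ within a bounded time, and (18) applies again. $\square$

## V. APPLICATION TO PHASE CLUSTERING

The rule reaches a target from every state. By Lemma 7, a solution with distinct initial phases therefore cannot make infinitely many rounds. It remains to examine cases (a) and (b) of Lemma 3, in which $\Psi$ eventually does not act.

### A. Exclusion of competing states

A *cell* is a convex region, taken modulo common rotation, obtained by confining every difference $x_j-x_i$ to a bounded interval on which $H_*$ is affine. In a cell the vector field is $\mathsf Lx+\text{const}+e(x)$, where $e$ has Lipschitz constant $O(\varepsilon\delta)$.

We show that a solution of type (a) or (b) which is never captured eventually remains in one of finitely many cells whose matrix $\mathsf L$ has a positive eigenvalue.

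Consider first a group that is not a target.

- If it contains partners with equal drifts, it is a translate of $t\mu_*$ with $t<1$, by Lemma 2. By Lemma 4(iii), all its differences eventually lie in $|y|<1$.
- Otherwise Lemma 4(i) and (ii) apply. Eventually all partners are more than $R+2$ apart, and every other difference stays in one of $|y|<1$, $y>2$ and $y<-2$.

In both cases the differences within the group lie in affine pieces of $H_*$. Between groups, $H_*$ has slope $-\sigma$.

Consider next a target that is never captured. By (13) and (15), its front gap eventually stays above $R+2$. If the rear $N-1$ oscillators occupy several sites, Lemma 4(iii) applies to them. If they occupy one site, Lemma 4(ii) applies. Again the solution remains in a cell.

The positive eigenvalue is found as follows.

- In case (a), vectors that are constant on each group are eigenvectors modulo rotation, with eigenvalue $N\sigma$.
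- In case (b), suppose the front oscillator is more than $2$ ahead of all others. Its coordinate vector is an eigenvector modulo rotation, with eigenvalue $N-1-A=\lambda$.
- Otherwise the group is not a target. Lying within distance $1$ is an equivalence relation, because no distance lies in $[1,2]$. The front class has $q\ge2$ members and contains no partners. Vectors supported on it with zero sum have eigenvalue $qN^2+N-q$.

The off-diagonal entries of $\mathsf L$ belong to $\{-\sigma,\,A,\,-1,\,-N^2,\,m_a\Lambda-N^2\}$. So the matrices form a finite family that does not depend on $M$.

For each such matrix choose $\alpha>0$ below the positive eigenvalue and different from the real parts of all eigenvalues. Split the space as $E^+\oplus E^-$ at real part $\alpha$, and use adapted norms. For large $M$, the cone $|y^+|\ge|y^-|$ is forward invariant for the difference of two solutions in the cell, and a nonzero difference in this cone grows exponentially. This is impossible for two solutions that stay in the bounded cell forever.

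The initial points of such solutions therefore lie on a Lipschitz graph over a subset of $E^-$, which has measure zero. Its preimages under the flow at integer times also have measure zero. We conclude that **almost every solution is captured**.

### B. Proof of Theorem 1

A captured solution enters the convex region in which the configuration is a target and $\max y-\min y\le1/2$. This region is forward invariant by the proof of Lemma 4(iii).

Apply the last estimate of that proof to the variational equation. For any perturbation $v$, it shows that $\max v-\min v$ decays at a rate at least $N^3-o(1)$. The flow is thus a contraction on this region, modulo rotation. It has a unique fixed point, which is linearly stable and attracts the whole region.

Coincidence of the oscillators at each site is an invariant condition. So the fixed point has cluster sizes $m_a$. We have proved that every $H$ satisfying (8) selects a pattern with these sizes.

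It remains to place the fixed point exactly. Put

$$H_1(x)=H_*(x)-\sum_{a\ne b}H_*'(p_b-p_a)\,(\xi_b-\xi_a)\,\chi(x-p_b+p_a),$$

with $\chi$ extended $M$-periodically. By (3), $\|H_1-H_*\|_{C^1}=O(M^{-1/n})$. This is $o(\varepsilon\delta)$, because $\varepsilon\delta$ is a fixed power of $1/\log M$.

Since $H_*$ is affine within $\delta$ of each integer,

$$H_1(p_b-p_a+\xi_b-\xi_a)=\delta Bc(p_b-p_a)\qquad\text{for all }a,b.$$

By Lemma 2(i), the prescribed pattern is a locked state of $H_1$. It lies in the contracting region, so it is the fixed point.

Finally, approximate $H_1$ in $C^1$ by a trigonometric polynomial that takes the same values at these finitely many points. It satisfies (8) with strict inequality and selects the prescribed pattern. All nearby functions also satisfy (8), and the fixed point depends continuously on the function. $\square$

### C. Proof of Theorem 2

Fix $M$ and the rule. Take $D=\emptyset$ and $c=0$, with no targets and no forbidden move. The last part of Appendix A supplies (5) for every sufficiently small $\varepsilon$.

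Let $H$ be a trigonometric polynomial satisfying (8). By Sec. V A, cases (a) and (b) of Lemma 3 have measure zero. By Lemma 7, almost every solution eventually obeys the rule. Take the times $t_k$ at which the lead reaches $\varepsilon^2$ in successive late stays. At these times all oscillators lie within $O(\varepsilon^2)$ of a common translate of the lattice. $\square$

## VI. REALIZATION BY DELAYED FEEDBACK

Let $x(\phi)$ be the waveform of an oscillator, $a_0$ its mean, and $Z(\phi)$ its phase response. The feedback of Ref. [1], with gains $k_l$ and delays $\tau_l\ge0$, gives

$$H(\phi)=\frac1{2\pi}\int_0^{2\pi}Z(\theta)h(\theta+\phi)\,d\theta,\qquad h(\phi)=\sum_{l=0}^{l_{\max}}k_l\,[x(\phi-\omega\tau_l)-a_0]^l. \tag{19}$$

**Corollary.** *Suppose that $x$ is $C^1$ and attains its maximum at exactly one phase. Suppose that $Z$ is continuous and that its Fourier coefficients of nonzero index do not vanish. Then, for $N\ge3$ and $n\ge2$, every non-resonant pattern is selected by some function of the form (19).*

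*Proof.* Put $y=x-a_0$, and let $f$ range over smooth functions that vanish near $0$. The closed span in $C^1$ of the translates of the functions $f(y)$ is invariant under translation. Taking $f\ge0$ concentrated near $\max y$ shows that no Fourier coefficient vanishes on all of it. It therefore contains every trigonometric polynomial.

For any $l_0$, the Weierstrass theorem approximates $f(y)$ in $C^1$ by polynomials in $y$ divisible by $y^{l_0}$. Different translates can thus be approximated using disjoint blocks of powers, with one delay for each block. By the assumption on $Z$, the functions (19) approximate every trigonometric polynomial in $C^1$, up to an irrelevant constant. This remains true if only powers above a given one are used.

The pattern is locked exactly when the vector $\big(\sum_bm_bH(\theta_b-\theta_a)\big)_a$ vanishes modulo $(1,\dots,1)$. This is a surjective linear map from trigonometric polynomials to $\mathbb R^{n-1}$, because the differences $\theta_b-\theta_a$ are distinct.

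Using disjoint blocks of powers, approximate the function of Theorem 1 and also $n-1$ functions whose images form a basis. Small multiples of the latter approximants restore exact locking. The resulting function still satisfies (8). $\square$

## VII. CONCLUDING REMARKS

For non-resonant cluster patterns, the first step of the program of Ref. [1] always has a solution. One pairwise function, the same for all oscillators, fixes the number, sizes, cyclic order and phases of the clusters for almost every initial condition. In particular, it can distinguish a pattern from its mirror image.

The result has limitations. It is an existence theorem, and the function depends on $N$ and on the pattern. The construction uses many harmonics, converges slowly and tolerates only very small errors. The corollary concerns the phase model, not the underlying delay equations at finite gain.

Resonant patterns are not covered. They include the exactly equally spaced states studied in Ref. [1], although equal clusters with phases arbitrarily close to equal spacing are covered. Which resonant patterns can be selected, and how few harmonics suffice, remain open.

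## APPENDIX A: THE LATTICE RULE

**Reaching a target.** Label the points so that the marked one is $N$. A sequence of $T$ moves in which point $j$ moves $s_j$ times exists if and only if

$$2s_j\le T+1\quad(j<N),\qquad2s_N\le T. \tag{A1}$$

Necessity holds because no point moves twice in succession. For sufficiency, move an unmarked point with the largest $s_j$. This preserves (A1), with the mark transferred, and induction applies.

Any counts $s_j\in[2M,3M)$ satisfy (A1), since $N\ge3$. So a target can be reached from every state within $3NM$ moves. Let the rule choose the smallest $d\in\{0,\dots,M-1\}$ whose move begins a shortest sequence to a target.

If the sizes are $(N-1,1)$, we modify this rule on boundedly many states. In $\mu^\circ$, call the solitary point $s$ and the others $c_1,\dots,c_{N-1}$, with $c_1$ unmarked. The sequences

$$c_1\,s\,c_2\,s\,c_3\cdots c_{N-1}\quad(N\ge4),\qquad c_1\,s\,c_1\,s\,c_2\,s\,c_2\quad(N=3)$$

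reach a target without a forbidden move. Consider the states they visit, starting from either marking of $\mu^\circ$. On these states, let the rule follow a shortest path to a target that uses only moves of these sequences. The modified rule still reaches a target from every state, and it never makes a forbidden move.

**Compressing the rule.** Let $W_0(d_1;d_2,\dots,d_{N-1})$ equal $1$ if $d_1$ is the chosen site, and $0$ otherwise. At targets put $W_0=0$.

We use Presburger's theorem [14]: every first-order formula over $(\mathbb Z,+,<)$ is equivalent to a Boolean combination of linear inequalities and linear congruences with fixed coefficients and moduli.

By (A1), the unmodified $W_0$ is defined by such a formula in the variables $d_k$, $p_a$ and $M$. Only bounded multiples of $M$ occur, because $T\le3NM$. The formula depends only on $N$ and the cluster sizes.

Each linear form in the $d_k$ that appears has size $O(M)$. The indicator of an interval in a cyclic group of order $O(M)$ has Fourier coefficients with absolute sum $O(\log M)$. For a congruence the corresponding sum is bounded. Boolean combinations are polynomials in these indicators.

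Consequently $W_0$ is a linear combination of products $\prod_kf_k(d_k)$, with $|f_k|\le1$, whose coefficients have absolute sum $V\le(\log M)^C$. The modification at boundedly many states adds only a constant to $V$.

Sample $L_0=CV^2\log M$ of these products independently, with probabilities proportional to the moduli of their coefficients. Apply Hoeffding's inequality and a union bound over the $M^{N-1}$ arguments. We obtain functions with $|f_{\alpha k}|\le1$ such that

$$\Big|W_0-\sum_{\alpha=1}^{L_0}\prod_kf_{\alpha k}(d_k)\Big|\le\frac1{10},\qquad L_0\le(\log M)^C. \tag{A2}$$

For the fixed $M$ and arbitrary rule of Theorem 2, such a representation holds exactly with at most $M^{N-1}$ terms.

**Passing to sums.** Average (A2) over permutations of $d_2,\dots,d_{N-1}$. By inclusion and exclusion, each symmetrized product is a fixed polynomial in sums $\sum_{k\ge2}f(d_k)$, multiplied by a function of $d_1$. Write each such sum as $\sum_{k\ge1}f(d_k)-f(d_1)$. Then take real parts and polarize products of sums. This produces $O(L_0)$ terms

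$$v(d_1)\,Y^p,\qquad Y=\sum_{k\ge1}u(d_k),\qquad p\le N,\quad|u|,|v|\le C.$$

Now use the identity

$$\sum_{l=0}^p\frac{(-1)^l\binom pl}{1+l\varepsilon^2Y}=\frac{p!\,\varepsilon^{2p}Y^p}{\prod_{l=1}^p(1+l\varepsilon^2Y)}.$$

It converts each term to the form (5), with error $O(\varepsilon^2)$. When $\varepsilon L_0$ is small, we obtain a function $W'$ of the form (5), with fewer than $1/\varepsilon-1$ terms and $|W'-W_0|\le1/9$.

Finally add one term with $u=0$. Let $\mathbf d_a$ be the target state marked in cluster $a$. For $d=p_b-p_a$ with $b\ne a$, put

$$v(d)=\begin{cases}W'(0;\mathbf d_a)-W'(d;\mathbf d_a),&m_a\ge2,\\ -W'(d;\mathbf d_a),&m_a=1,\end{cases}$$

and put $v=0$ off $D$. This is consistent because the elements of $D$ are distinct. The resulting $W$ is constant on each $\mathbf d_a$, and $|W-W_0|\le1/3$. Lemma 1 follows. $\square$

## APPENDIX B: THE DRIFT FUNCTION

It suffices to find boundedly many bounded integer functions, each vanishing at $0$ and satisfying (i), such that equality of the two partners' drifts for all of them implies the conclusion of (ii). A combination with rapidly increasing integer weights then serves as $c$.

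Put $D_0=D\cup\{0\}$. Translate the two partners to $0$ and $d=p_b-p_a$. The difference of their drifts is $\sum_{z\in\mu}[c(z)-c(z-d)]$.

**Functions that locate $\mu$.** Cut the cycles of $z\mapsto z+d$ at the points of $D_0$. A cycle containing no such point is cut anywhere.

By non-resonance, every cycle is longer than $N$. Suppose an arc from $e$ to $e'$ in $D_0$ has length $k$ with $2\le k\le N$. Then $e'-e=kd$ must hold identically in the $p$'s. This forces $k=2$, $e=-d$ and $e'=d$. Such an arc would pass through $0\in D_0$, which is impossible. So every arc has length $1$ or at least $N+1$.

Split the long arcs into blocks with lengths between $N+1$ and $2N+1$. On each block let $c_d$ take the successive values $0,1,2,\dots$. Put $c_d=0$ on $D_0$, which is consistent with the blocks and gives (i).

The increment $c_d(z)-c_d(z-d)$ is zero if both $z$ and $z-d$ lie in $D_0$. Otherwise it equals $1$ or lies in $[-2N,-N]$. A nonempty sum of at most $N$ increments of these two kinds is nonzero.

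Equal drifts therefore imply $z,z-d\in D_0$ for all $z\in\mu$. By non-resonance, $\mu$ is supported on the points $p_k-p_a$, with multiplicities $u_k$, and on the points $p_b-p_k$ for $k\ne a,b$, with multiplicities $v_k$.

**Functions that fix the multiplicities.** Consider functions supported on $D$, and write $c_{kl}=c(p_l-p_k)$, with $c_{kk}=0$. Condition (i) says that $\sum_lm_lc_{kl}$ is independent of $k$. Take an integer basis of this linear space. It depends only on the cluster sizes.

If the drifts agree for every basis element, linear duality gives numbers $t_k$ with $\sum_kt_k=0$ such that, identically in $c$,

$$\sum_ku_k(c_{ak}-c_{bk})+\sum_{k\ne a,b}v_k(c_{kb}-c_{ka})=\sum_kt_k\sum_lm_lc_{kl}.$$

For $k\ne a,b$, the coefficients of $c_{kb}$ and $c_{ka}$ give $v_k=t_km_b$ and $-v_k=t_km_a$. Hence $v_k=t_k=0$, and so $t_b=-t_a$. The coefficients of $c_{ak}$ and $c_{bk}$ then give $u_k=t_am_k$ for all $k$. Thus $\mu$ is a translate of $t_a\mu_*$, with $0<t_a\le1$. Lemma 2 follows. $\square$

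## APPENDIX C: A RESONANT PATTERN THAT CANNOT BE SELECTED

Consider two antipodal clusters of sizes $p$ and $q\ge p+2$. They form a locked state only if $H(0)=H(\pi)$. In that case antipodal clusters of any sizes are locked.

Up to the factor $K/N$, the eigenvalue between the clusters is $-NH'(\pi)$. The eigenvalue within a cluster of size $k\ge2$ is $-f(k)$, where

$$f(k)=kH'(0)+(N-k)H'(\pi).$$

Linear stability of the given state implies $f(0)>0$ and $f(q)>0$. Since $f$ is affine, it is positive on $[0,q]$. The different pattern with sizes $(p+1,q-1)$ is therefore also linearly stable, and it attracts an open set. Hence no $H$ selects the given pattern.

## REFERENCES

[1] H. Kori, C. G. Rusin, I. Z. Kiss and J. L. Hudson, Chaos **18**, 026111 (2008); arXiv:0806.0705.

[2] I. Z. Kiss, C. G. Rusin, H. Kori and J. L. Hudson, Science **316**, 1886 (2007).

[3] K. Okuda, Physica D **63**, 424 (1993).

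[4] R. Sepulchre, D. A. Paley and N. E. Leonard, IEEE Trans. Autom. Control **52**, 811 (2007).

[5] G. Orosz, J. Moehlis and P. Ashwin, Prog. Theor. Phys. **122**, 611 (2009).

[6] A. Ismail and P. Ashwin, "Multi-cluster dynamics in coupled phase oscillator networks," arXiv:1409.7527.

[7] M. Khosravi Farsani, "Selective synthesis of twisted states in circulant oscillator networks," arXiv:2612.20323.

[8] H. Cohn and A. Kumar, "Algorithmic design of self-assembling structures," arXiv:0906.3550.

[9] I. Suzuki and M. Yamashita, SIAM J. Comput. **28**, 1347 (1999).

[10] D. Hansel, G. Mato and C. Meunier, Phys. Rev. E **48**, 3470 (1993).

[11] E. W. Dijkstra, Commun. ACM **17**, 643 (1974).

[12] A. N. Kolmogorov, Dokl. Akad. Nauk SSSR **114**, 953 (1957).

[13] A. R. Barron, IEEE Trans. Inf. Theory **39**, 930 (1993).

[14] H. B. Enderton, *A Mathematical Introduction to Logic*, 2nd ed. (Academic Press, 2001), Sec. 3.2.
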